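\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\CX}{\mathrm{CX}}

\title{Limits of Quantum Message Passing for Factor Graphs\\ over Non-Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a tree factor graph over finite abelian groups with group-covariant pure-state channels (PSCs), the root symbol can be decoded optimally with quantum messages whose size does not depend on the number $n$ of nodes. We show that this property characterizes abelian groups, even if the decoder may use any number of two-way rounds and unlimited classical communication.

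For every finite non-abelian group $\cG$, we construct tree codes with covariant PSCs whose alphabets are subgroups of a fixed power of $\cG$ and whose root is determined with certainty by a joint measurement. Given $n$ and a budget $Q$ that is at most a small multiple of $n$, the code and its channels can be chosen so that every protocol sending at most $Q$ qubits across each edge has advantage at most $\exp(-\Omega(n/(Q+1)^4))$ over guessing. In the worst case, optimal decoding takes $\Theta(n)$ qubits on some edge, and any constant advantage takes $\Omega(n^{1/4})$.

For one-way message passing, we show that the worst-case fraction of the optimal advantage that can be retained, over the same range of $Q$, is $\exp(-\Theta(n/(Q+1)))$. Both lower bounds also hold over abelian groups of bounded order if either purity or covariance is dropped.
\end{abstract}

\section{Introduction}

Belief propagation is efficient on a tree because everything that a subtree reveals about an edge variable fits in a likelihood vector of fixed dimension. For classical-quantum (CQ) channels, the corresponding summary is a quantum system, and it is not clear that its dimension can be bounded. Belief propagation with quantum messages (BPQM), introduced by Renes \cite{Renes}, provides such a bound for binary pure-state channels (PSCs). It has led to optimal decoders for tree and trellis codes \cite{PR22,PR25} and to vanishing block error for random LDPC codes \cite{MPRP}.

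Mandal and Pfister extended BPQM to symmetric $q$-ary PSCs \cite{MPq} and then to group-covariant PSCs over all finite abelian groups \cite{MP}. Their closure theorem states that equality and homomorphism factors, which include check and marginalization factors, preserve heralded mixtures of covariant PSCs. Hence an edge with alphabet $\cG_e$ needs only a $|\cG_e|$-dimensional quantum system and a classical herald. It is natural to ask whether some larger class of bounded messages gives a similar theory for non-abelian groups, perhaps with approximation or with an iterative schedule.

Earlier work does not settle this question. Paired-measurement BPQM \cite{BMP} uses bounded messages on mixed-state channels, but it is not optimal in general. Ballester, Wehner, and Winter \cite{BWW} showed that a receiver who learns the encoding basis late may have to store every qubit to avoid errors. That obstruction disappears if the basis can be sent back along the tree. Data-hiding states \cite{DLT,EW} do resist two-way classical communication, and the entanglement cost of discriminating general states has been studied through partial transposition \cite{ZZLW}. The states in a decoding problem are much more special. They are mixtures of product states, and all correlation across an edge passes through one classical symbol from a bounded alphabet.

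In this work, we show that bounded messages fail for every non-abelian group $\cG$, once the alphabets may be subgroups of a sufficiently large fixed power of $\cG$. There are two main contributions. First, Theorem~\ref{thm:interactive} gives perfectly decodable codes of size $n$ on which every interactive decoder with $Q$ qubits per edge has advantage $\exp(-\Omega(n/(Q+1)^4))$. We are not aware of an earlier lower bound that grows with $n$ for interactive decoding of one symbol of a tree code with bounded alphabets. Second, Theorems~\ref{thm:oneway} and~\ref{thm:upper} determine the tradeoff for one-way decoders up to constants in the exponent. These are worst-case results, and the codes are designed for the purpose. Table~\ref{tab:summary} summarizes the consequences.

\begin{table}[ht]
\centering
\caption{Worst-case number of qubits per edge for tree codes of size $n$ with covariant PSCs and alphabets that are subgroups of $\cG^k$. Here $\cG$ and $k$ are fixed, and $k$ is large enough.}
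\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
 & Optimal decoding & Fixed fraction of optimal advantage\\ \hline
Abelian, one-way \cite{MP} & $O(1)$ & $O(1)$\\ \hline
Non-abelian, interactive & $\Theta(n)$ & $\Omega(n^{1/4})$\\ \hline
Non-abelian, one-way & $\Theta(n)$ & $\Theta(n)$\\ \hline
\end{tabular}
\end{table}

The interactive bound uses a trellis whose only perfect measurement is a nearly singular function of a shift operator. This measurement correlates with a high power of the shift, which moves many qudits across one edge. Several ingredients are borrowed. The shift is encoded with a Feynman--Kitaev clock \cite{KSV}. The two hypotheses follow the orthogonality pattern of the known two-qubit pair with supports $\mathrm{span}\{\ket{00},\ket{++}\}$ and $\mathrm{span}\{\ket{1-},\ket{-1}\}$; see \cite{KTYI,CDH} for local discrimination of two-qubit mixed states. The estimate combines the partial-transpose method of \cite{DLT} with a perturbation in the spirit of the generalized discrepancy method \cite{Sherstov}.

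The one-way bound combines the late basis of \cite{BWW} with an expander built from single layers of controlled additions. Anshu et al.\ \cite{ABHHT} recently obtained depth-one quantum expanders from Kassabov's generators \cite{Kassabov}. We use different generators, which are compatible with covariance, and we prove their spectral gap by the angle method of \cite{DJ,EJ}.

Section~\ref{sec:background} defines the codes and decoders. Section~\ref{sec:codes} constructs the trellis used in both lower bounds. Sections~\ref{sec:interactive} and~\ref{sec:oneway} treat interactive and one-way decoding. Section~\ref{sec:consequences} applies the results to the abelian framework.

\section{Background}\label{sec:background}

\subsection{Notation}

We write $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\infty$ for the trace, Hilbert--Schmidt, and operator norms, and $\tau$ for the trace divided by the dimension. A contraction has operator norm at most one. For a Hermitian unitary $R$, let $R^{\pm}=(\mI\pm R)/2$. Logarithms are to base two.

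A CQ channel $g\mapsto\rho_g$ on a finite group is \emph{covariant} if $\rho_{g'g}=U_{g'}\rho_gU_{g'}^\dagger$ for a unitary representation $U$. It is a \emph{covariant PSC} if its outputs are the pure states $U_g\ket{\psi}$. We restrict the output space of a PSC to the span of its states.

\subsection{Tree Codes and Decoders}

\begin{defn}
A \emph{tree code} is a rooted tree whose edges, including a half-edge at the root, carry variables in finite groups. Each internal node has one or two incoming edges and one outgoing edge. It is either an equality factor or a factor $h=\phi(g_1)$ or $h=\phi(g_1,g_2)$, where $\phi$ is a surjective homomorphism. A satisfying assignment is drawn uniformly, and each leaf sends its variable through its own CQ channel. The \emph{size} is the number of nodes.

We write $\cT(\cG,k)$ for the class of tree codes whose alphabets are isomorphic to subgroups of $\cG^k$ and whose channels are covariant PSCs.
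\end{defn}

The root symbol is uniform on its alphabet $\cG_{\rm root}$. The \emph{advantage} of a decoder is $\Adv=P_{\rm suc}-1/|\cG_{\rm root}|$, where $P_{\rm suc}$ is the probability that it outputs the root symbol. The largest advantage of a joint measurement is denoted by $\Adv^*$.

\begin{defn}
A \emph{$Q$-qubit decoder} has a processor at each node, and each leaf starts with its channel output. The processors share no prior entanglement. They may use arbitrary local operations and classical communication for any finite number of rounds. In every run, at most $Q$ qubits in total cross each edge.

The decoder is \emph{one-way} if each node communicates only by sending one message to its parent after hearing from its children, and the top node outputs the estimate. A message consists of at most $Q$ qubits and a classical string of any length.
\end{defn}

If $\cG$ is abelian, the update rules and closure theorem of \cite{MP} give every code in $\cT(\cG,k)$ a one-way $\lceil k\log|\cG|\rceil$-qubit decoder with $\Adv=\Adv^*$.

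\section{A Family of Trellis Codes}\label{sec:codes}

We first reduce the problem to mixed covariant channels over $\F_p$-vector spaces. We then construct a trellis over such spaces and compute its output states.

\subsection{Marginalization over a Non-Abelian Group}

\begin{lem}\label{lem:purify}
Let $\cG$ be a finite non-abelian group, and let $W$ be a covariant CQ channel on a finite group $\cB$ with output dimension at most $2^e$. There is a covariant PSC on $\cB\times\cG^e$ whose marginalization over $\cG^e$ is $W$ tensored with a fixed maximally mixed state.
\end{lem}
\begin{proof}
The group $\cG$ has an irreducible representation of dimension at least two. Hence $\cG^e$ has an irreducible representation $\pi$ of dimension $d\ge2^e$. Let $\ket{\Psi}$ purify the output of $W$ at the identity, with purifying system $\mathbb{C}^d$, and let $U$ be the representation of $\cB$ associated with $W$. The states $(U_b\otimes\pi(g))\ket{\Psi}$ form a covariant PSC. By Schur's lemma, their mixture over $g$ is $W(b)\otimes\mI/d$.
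\end{proof}

Let $p$ be a prime dividing $|\cG|$, so that $\F_p$ embeds in $\cG$. Consider a tree code over $\F_p$-vector spaces of bounded dimension, with covariant channels of bounded output dimension. Replace each leaf by a marginalization factor and the PSC of Lemma~\ref{lem:purify}. The result lies in $\cT(\cG,k)$ for a bounded $k$, has at most twice the size, and has the same $\Adv^*$. An old leaf can simulate both nodes that replace it, so lower bounds for either kind of decoder carry over. It therefore suffices to construct codes of this abelian type. All constants below may depend on $p$ and $\cG$.

\subsection{Layers and Tracks}

Let $q$ be a fixed power of $p$, let $\mathrm{t}\colon\F_q\to\F_p$ be the field trace, and let $\psi(u)=e^{2\pi i\,\mathrm{t}(u)/p}$. A qudit has a position basis $\ket{u}$ and a momentum basis $\ket{\tilde u}=q^{-1/2}\sum_z\psi(-uz)\ket{z}$, both indexed by $\F_q$. A \emph{Weyl operator} is a phase times a product of position and momentum shifts on individual qudits. The gate
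\[
\CX_{j\to j'}(m)\colon\ket{u}_j\ket{z}_{j'}\mapsto\ket{u}_j\ket{z+mu}_{j'},\qquad m\in\F_q,
\]
normalizes the group of Weyl operators. It has eigenvalue $\psi(muv)$ on $\ket{u}_j\ket{\tilde v}_{j'}$.

A \emph{layer} $L$ on a line of $N$ qudits is a set of disjoint neighboring pairs $\{j,j+1\}$, each with a direction and a sign $\epsilon_j$. We set $\epsilon_j=0$ for unused pairs. Let $L(m)$ be the product of the gates $\CX(\epsilon_jm)$. The \emph{basis of $L$} uses the momentum basis on targets and the position basis elsewhere. It diagonalizes every $L(m)$.

Let $\cA=\F_p^3$ be the group of \emph{keys}, and fix a layer $L_a$ with signs $\epsilon_{a,j}$ for each $a\in\cA$. We use $N$ sites, each holding qudits indexed by $c\in\cA$. The qudits with index $c$ form \emph{track} $c$. For $a\in\cA$ and $w\in\F_q^{\cA}$, let $\ket{a,w}_j$ be the product state of site $j$ in which qudit $c$ has the value $w(a+c)$ in the basis that $L_{a+c}$ assigns to position $j$. Translating $a$ permutes the qudits of the site. Define
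\[
f_j(w,w')=\sum_{a\in\cA}\epsilon_{a,j}\,w(a)w'(a).
\]
For each $a$, the states $\ket{a,\bw}=\bigotimes_j\ket{a,w_j}_j$ form an orthonormal eigenbasis of $\bigotimes_cL_{a+c}(m)$, where the factor with index $c$ acts on track $c$. The eigenvalues are $\psi\big(m\sum_jf_j(w_j,w_{j+1})\big)$.

\subsection{Blocks}

A \emph{block} has independent uniform variables
\[
x\in\F_p,\qquad a\in\cA,\qquad v_1,\dots,v_N\in\F_q^{\cA},\qquad z_1,\dots,z_{N-1}\in\F_q.
\]
It has three kinds of channels. Each draws private uniform randomness and outputs a classical \emph{label}, possibly together with a quantum state.
\begin{itemize}
\item \textbf{Site channel $j$.} On input $(a,v_j)$, draw $w_j\in\F_q^{\cA}$. Output the label $v_j-w_j$ and the state $\ket{a,w_j}_j$.
\item \textbf{Bond channel $j$.} On input $(v_j,v_{j+1},z_j)$, draw $y_j,y_j'\in\F_q^{\cA}$. Output the label $(v_j-y_j,\ v_{j+1}-y_j',\ z_j-f_j(y_j,y_j'))$.
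\item \textbf{Head channel.} On input $(x,a,z)$, where $z=\sum_jz_j$, draw $\mu\in\F_q$ and an index $\iota$ from a finite set. Output the label $(x-b(\iota,\mu),\ a-a(\iota),\ z-\mu)$ and a state $\ket{\varphi_{\iota,\mu}}$.
\end{itemize}
The functions $b(\iota,\mu)$ and $a(\iota)$ and the states $\ket{\varphi_{\iota,\mu}}$ are chosen later. All three channels are covariant, because translating the input translates the label and, for a site channel, permutes the qudits.

A block is a tree code with root $x$, size $O(N)$, and bounded alphabets. It consists of trellis sections $1,\dots,N$ followed by a head section. The edge leaving section $j$ carries the state $(a,v_j,z_1+\dots+z_{j-1})$, with the last entry omitted for $j=1$. Section $1$ is site channel $1$. For $j\ge2$, the branch variable consists of the incoming state and $(v_j,z_{j-1})$. The incoming state and the inputs of site channel $j$ and bond channel $j-1$ are each a set of coordinates of this variable. We extend each to a full branch variable by an isomorphism factor whose second input is a leaf with constant output. Two equality factors identify the three copies, and a surjective homomorphism computes the next state. The head section adjoins $x$ and the head channel in the same way, and it outputs $x$.

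Let $\cC_r$ be the code that joins $r$ blocks by check factors. Its root is $x^{(1)}+\dots+x^{(r)}\in\F_p$, and its size is $O(rN)$.

\subsection{Induced States}

\begin{lem}\label{lem:labels}
The list $o$ of labels of a block is uniform and independent of $(\iota,\bw)$. Given $o$, and after a known permutation of the qudits within each site, the quantum output is
\[
\ket*{\varphi_{\iota,\mu(\bw)}}\otimes\ket{a(\iota),\bw},\qquad
\mu(\bw)=u_0+\sum_jf_j(w_j+u_j,\,w_{j+1}+u_j'),
\]
and $x=x_0+b(\iota,\mu(\bw))$. The quantities $x_0,u_0,u_j,u_j'$ depend only on $o$.
\end{lem}
\begin{proof}
From any value of $(o,\iota,\bw)$, we can solve uniquely for $a$, $v_j$, $(y_j,y_j')$, $z_j$, $\mu$, and $x$, in that order. Thus $(o,\iota,\bw)$ is a bijective image of the code variables and the channel randomness, so it is uniform. The solution gives the stated formulas. The difference $a-a(\iota)$ is part of $o$, and it determines the permutation.
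\end{proof}

In the lower bounds, we give all labels to all processors, which can only help the decoder. For fixed $o$, define
\begin{equation}\label{eq:V}
V_a(m)=\sum_{\bw}\psi(m\mu(\bw))\ketbra{a,\bw}{a,\bw}.
\end{equation}
Up to a phase, this is $\bigotimes_cL_{a+c}(m)$ with each gate conjugated by a position shift of its control and a momentum shift of its target. The shifts do not depend on $m$. In particular, $V_a(m)$ is a Weyl operator times $\bigotimes_cL_{a+c}(m)$.

For a $p$th root of unity $\omega$, let $F_\omega=\E[\omega^x\rho\mid o]$, where $\rho$ is the quantum output of a block. Given the labels, a decoder for $\cC_r$ performs a measurement $\{M_h\}_{h\in\F_p}$. The operator $\widehat M_\omega=\sum_h\omega^{-h}M_h$ is a contraction. Expanding the event $h=\sum_ix^{(i)}$ in characters gives
\begin{equation}\label{eq:fourier}
\Adv=\frac1p\sum_{\omega\ne1}\E_{o^{(1)},\dots,o^{(r)}}\Tr\Big(\widehat M_\omega\bigotimes_{i=1}^rF_\omega^{(i)}\Big).
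\end{equation}

\section{Interactive Message Passing}\label{sec:interactive}

In this section, $q=p$ and $N=4\ell$. The \emph{middle edge} of a block is the edge leaving section $2\ell$, and $\Gamma$ denotes transposition of sites $1,\dots,2\ell$. We first bound the advantage by a product over blocks. We then choose the layers and the head channel so that each factor is less than one on average.

\subsection{A Product Bound}

For an operator $F$ on the quantum output of a block, define
\[
\nu(F)=\inf_Y\Big(\norm{F-Y}_1+2^Q\norm*{Y^\Gamma}_1\Big).
\]

\begin{lem}\label{lem:product}
Every $Q$-qubit decoder for $\cC_r$ satisfies $\Adv\le\frac1p\sum_{\omega\ne1}\big(\E_o\,\nu(F_\omega)\big)^r$.
\end{lem}
\begin{proof}
Fix the labels. By teleportation, the decoder can be simulated with local operations, classical communication, and a state $\Phi$ consisting of $Q$ Bell pairs on each edge. The measurement operators of this simulation are separable across the processors. They therefore still form a measurement after any set of processors is transposed. Hence the corresponding operator $\widehat M'_\omega$ and all of these partial transposes are contractions.

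Write $F^{(i)}_\omega=X_i+Y_i$ and expand the tensor product. Consider the term that contains $Y_i$ exactly for $i\in I$. Transpose all processors below the middle edges of the blocks in $I$. Exactly $|I|$ edges join transposed and untransposed processors, so the partial transpose of $\Phi$ has trace norm $2^{Q|I|}$. Transposing both factors preserves the trace of a product. Thus
\[
\Big|\Tr\Big(\widehat M'_\omega\Big(\Phi\otimes\bigotimes_{i\in I}Y_i\otimes\bigotimes_{i\notin I}X_i\Big)\Big)\Big|
\le\prod_{i\in I}2^Q\norm*{Y_i^\Gamma}_1\prod_{i\notin I}\norm{X_i}_1 .
\]
Summing over $I$ and optimizing the $Y_i$ bounds the trace in \eqref{eq:fourier} by $\prod_i\nu(F^{(i)}_\omega)$. The labels of different blocks are independent, which gives the claim.
\end{proof}

\subsection{A Shift Operator}

Choose distinct keys $a_0,\dots,a_5$. Let $L_{a_0}$ and $L_{a_2}$ consist of the pairs $j\to j+1$ with sign $+1$ for odd $j$. Let $L_{a_1}$ consist of the reversed pairs with sign $-1$. Define $L_{a_3},L_{a_4},L_{a_5}$ in the same way for even $j$, and leave all other layers empty. Write $V_t=V_{a_t}(1)$. With a clock register indexed by $\mathbb{Z}_6$ and a phase $\theta$, define the unitary
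\[
T=e^{i\theta}\sum_{t\in\mathbb{Z}_6}\ketbra{t+1}{t}\otimes V_t .
\]
For an operator $X$, let $\sigma(X)$ be $\norm*{X^\Gamma}_1$ divided by the dimension of the space on which $X$ acts.

\begin{lem}\label{lem:shift}
For all $o$ and $\theta$, we have $\sigma(T^{6\ell})\le p^{10|\cA|-\ell}$.
\end{lem}
\begin{proof}
The norm $\sigma$ is multiplicative under tensor products. It is at most one on unitaries, because $\Gamma$ preserves the Hilbert--Schmidt norm. It does not increase under left or right multiplication by a contraction that is a product across the middle edge. A swap of two qudits across that edge has $\sigma=1/p$, because its partial transpose is $p$ times a rank-one projector.

Let $U=V_5\cdots V_0$. Up to a Weyl operator, $U^\ell$ is a tensor product of unitaries on the tracks. On track $0$, each group of three layers acts on its pairs as
\[
(u,z)\mapsto(u,u+z)\mapsto(-z,u+z)\mapsto(-z,u).
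\]
Up to single-qudit unitaries, $U$ therefore swaps the odd pairs of this track and then the even pairs. This moves each odd position $j\le N-3$ to $j+2$. Hence $U^\ell$ carries the $\ell$ qudits at positions $1,3,\dots,2\ell-1$ across the middle edge. Up to permutations within each side, such a permutation is a product of at least $\ell$ disjoint swaps across the edge. It follows that $\sigma(U^\ell)\le p^{-\ell}$.

Finally,
\[
T^{6\ell}=e^{6i\ell\theta}\sum_{t=0}^5\ketbra{t}{t}\otimes G_tU^\ell G_t^\dagger,\qquad G_t=V_{t-1}\cdots V_0 .
\]
Each $V_t$ has at most $|\cA|$ gates across the middle edge. Expanding over their control values writes $V_t$ as a sum of at most $p^{|\cA|}$ product contractions. The operators $G_t$ and $G_t^\dagger$ together contain at most ten such factors.
\end{proof}

\subsection{Two Orthogonal States}

Let $s=1/(24\ell)$ and $\gamma=\sqrt{1-s^2}$. On a qubit with Pauli matrices $X$ and $Z$, define the reflections
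\[
B_0=\gamma Z+sX,\qquad B_1=\gamma Z-sX .
\]
The head channel draws $\iota=(b,t)\in\{0,1\}\times\mathbb{Z}_6$ and uses $b(\iota,\mu)=b$ and $a(\iota)=a_t$. Its state is
\[
\ket{\varphi_{\iota,\mu}}=\frac{\ket{t}+(-1)^be^{i\theta}\psi(\mu)\ket{t+1}}{\sqrt2}\otimes\ket{\beta_{b,t}},
\]
where $\ket{\beta_{b,t}}$ is the eigenvector of $B_{(t+b)\bmod2}$ with eigenvalue $(-1)^b$.

Split $T=T_0+T_1$ according to the parity of $t$, and let $R_h=T_h+T_h^\dagger$. Both $R_0$ and $R_1$ are Hermitian unitaries. Let $D$ be the joint dimension of the clock, the sites, and the qubit.

\begin{lem}\label{lem:orthogonal}
Given $o$, the quantum outputs for $b=0$ and $b=1$ are
\[
\rho_0=\frac2D\big(R_0^+\otimes B_0^++R_1^+\otimes B_1^+\big),\qquad
\rho_1=\frac2D\big(R_0^-\otimes B_1^-+R_1^-\otimes B_0^-\big).
\]
These states are orthogonal. Consequently, a joint measurement determines the root of $\cC_r$ with certainty.
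\end{lem}
\begin{proof}
As $t$ ranges over the values of parity $h$ and $\bw$ ranges over all values, the vectors
\[
2^{-1/2}\big(\ket{t}\pm e^{i\theta}\psi(\mu(\bw))\ket{t+1}\big)\otimes\ket{a_t,\bw}
\]
form an orthonormal basis for the range of $R_h^\pm$. Lemma~\ref{lem:labels} then gives the formulas. Each of the four terms of $\rho_0\rho_1$ contains a factor $R_h^+R_h^-$ or $B_h^+B_h^-$, so it vanishes. Thus $b$, and hence $x$, can be measured in every block.
\end{proof}

The next lemma is the main step. It shows that subtracting a small multiple of $T^{6\ell}\otimes Z$ reduces the trace norm of $F_\omega$ by order $\ell^{-3}$ on average. By Lemma~\ref{lem:shift}, the cost of this subtraction is exponentially small.

\begin{lem}\label{lem:gap}
There is a constant $\ell_0$ such that, for every $\ell\ge\ell_0$, some phase $\theta$ gives
\[
\E_o\,\nu(F_\omega)\le1-\frac{s^3}{2p^2}\qquad\text{for all }\omega\ne1\text{ and }Q\le\ell/2 .
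\]
\end{lem}
\begin{proof}
Put $C=(R_0+R_1)/2=(T+T^\dagger)/2$ and $S=(R_0-R_1)/2$. Expanding the projectors in Lemma~\ref{lem:orthogonal} gives
\begin{align*}
H&:=\tfrac D2(\rho_0+\rho_1)=\mI+\gamma\,C\otimes Z,\\
\Delta&:=\tfrac D2(\rho_0-\rho_1)=C\otimes\mI+\gamma\,\mI\otimes Z+s\,S\otimes X .
\end{align*}
Since $\gamma<1$, the operator $H$ is invertible, with
\[
H^{-1}=(\mI-\gamma\,C\otimes Z)\Lambda,\qquad\Lambda=(\mI-\gamma^2C^2)^{-1}.
\]
Hence the support projectors $\Pi_0,\Pi_1$ of $\rho_0,\rho_1$ sum to $\mI$, and $\Sigma:=\Pi_0-\Pi_1=\Delta H^{-1}$. Let $\zeta=(1-\omega)/2$. Up to a phase, which does not affect $\nu$, we have
\[
F_\omega=\frac{\rho_0+\omega\rho_1}{2}=\frac{\Omega H}{D},\qquad
\Omega=\Pi_0+\omega\Pi_1=(1-\zeta)\mI+\zeta\Sigma .
\]

Let $J=T^{6\ell}\otimes Z$, which is a traceless unitary. Take $Y=-\eta\zeta J/D$, where $\eta\in(0,1)$ is chosen below. For any operator $A$ and any invertible density matrix $P$, the Cauchy--Schwarz inequality gives $\norm{A}_1^2\le\Tr(A^\dagger AP^{-1})$. We apply this with $P=H/D$. Since $\Omega$ is unitary, we obtain
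\begin{equation}\label{eq:perturb}
\norm{F_\omega-Y}_1^2\le1-2\operatorname{Re}\Tr(\Omega^\dagger Y)+D\Tr(Y^\dagger YH^{-1})=1+|\zeta|^2g,
\end{equation}
where
\[
g=2\eta\operatorname{Re}\tau(\Sigma J)+\eta^2\tau(H^{-1}).
\]
The quantity $g$ depends on $o$ and $\theta$, but not on $\omega$. Taking the trace over the qubit gives
\[
\tau(H^{-1})=\tau(\Lambda),\qquad
\tau(\Sigma J)=\gamma\,\tau\big(T^{6\ell}(\mI-C^2)\Lambda\big)=\gamma^{-1}\tau\big(T^{6\ell}(\mI-s^2\Lambda)\big).
\]

Both expressions are normalized traces of functions of $T$. On an eigenvector of $T$ with eigenvalue $e^{i\alpha}$, the operator $\Lambda$ acts as a multiple of the Poisson kernel,
\[
\frac1{1-\gamma^2\cos^2\alpha}=\frac1s\sum_{j\in\mathbb{Z}}\lambda^{|j|}e^{2ij\alpha},\qquad\lambda=\frac{1-s}{1+s}.
\]
If $\theta$ is uniform on $[0,2\pi)$, then so is each eigenphase $\alpha$. Therefore, for every $o$,
\[
\E_\theta\,\tau(H^{-1})=\frac1s,\qquad\E_\theta\,\tau(\Sigma J)=-\frac{s\lambda^{3\ell}}{\gamma}.
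\]
Choose $\eta=s^2\lambda^{3\ell}$. Since $\lambda^{6\ell}\ge1-12\ell s=1/2$, we get
\[
\E_\theta\,g\le-s^3\lambda^{6\ell}\le-s^3/2 .
\]
The law of $o$ does not depend on $\theta$, so we can fix one $\theta$ with $\E_o\,g\le-s^3/2$.

For $\omega\neq1$, we have $2/p\le\sin(\pi/p)\le|\zeta|\le1$. Using $\sqrt{1+u}\le1+u/2$ in \eqref{eq:perturb} gives
\[
\E_o\norm{F_\omega-Y}_1\le1-s^3/p^2 .
\]
By Lemma~\ref{lem:shift}, $2^Q\norm*{Y^\Gamma}_1\le p^{10|\cA|}2^{-\ell/2}$. This is at most $s^3/(2p^2)$ once $\ell$ is large enough.
\end{proof}

\subsection{Lower Bound on Tree Factor Graphs}

\begin{theorem}[Interactive decoding]\label{thm:interactive}
Let $\cG$ be a finite non-abelian group and let $p$ be a prime dividing $|\cG|$. There are constants $k,n_0,\kappa>0$ with the following property. For all integers $Q\ge0$ and $n\ge n_0(Q+1)$, there is a code in $\cT(\cG,k)$ of size at most $n$, with root alphabet $\F_p$, whose root is determined with certainty by a joint measurement, but for which every $Q$-qubit decoder has
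\[
\Adv\le\Big(1-\frac1p\Big)\exp\Big(-\frac{\kappa n}{(Q+1)^4}\Big).
\]
\end{theorem}
\begin{proof}
Take $\ell=\max(\ell_0,2Q)$ and choose $\theta$ by Lemma~\ref{lem:gap}. The alphabets and output dimensions of $\cC_r$ do not depend on $\ell$ or $r$. Thus Lemma~\ref{lem:purify} converts $\cC_r$ into a code in $\cT(\cG,k)$ of size $O(r(Q+1))$. If $n_0$ is large enough, we can keep this size at most $n$ with $r\ge1$ and $r=\Omega(n/(Q+1))$. Lemma~\ref{lem:orthogonal} gives perfect joint decoding. Lemmas~\ref{lem:product} and~\ref{lem:gap} give
\[
\Adv\le\Big(1-\frac1p\Big)\Big(1-\frac{1}{2p^2(24\ell)^3}\Big)^r,
\]
which implies the claim.
\end{proof}

In particular, for $Q=\lfloor n/n_0\rfloor-1$, every $Q$-qubit decoder has error probability $\Omega(n^{-3})$, although the optimal error probability is zero.

\section{One-Way Message Passing}\label{sec:oneway}

For one-way decoders, a different choice of layers and head channel gives a stronger bound. We then show that this bound is tight.

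\subsection{Three Layers and a Late Key}

Let $q=p^4$ and $N=3\ell+6$, with $\ell\ge1$. Let $a_0,a_1,a_2$ be the unit vectors of $\cA$. For $t\in\mathbb{Z}_3$, let $L_{a_t}$ consist of the pairs $j\to j+1$ with sign $+1$ for $j\equiv t\pmod3$. All other layers are empty. The head channel draws $\iota=(t,m)\in\mathbb{Z}_3\times\F_q$ and uses
\[
a(\iota)=a_t,\qquad b(\iota,\mu)=\mathrm{t}(m\mu),\qquad\ket{\varphi_{\iota,\mu}}=\ket{t,m},
\]
where the states $\ket{t,m}$ are orthonormal. A joint decoder can read $(t,m)$ and then measure $\bw$, so it recovers $x$ with certainty.

In this section, $D$ is the joint dimension of the sites, and $V_t(m)=V_{a_t}(m)$. For $\omega=e^{2\pi ih/p}$, Lemma~\ref{lem:labels} gives, up to a phase,
\begin{equation}\label{eq:late}
F_\omega=\E_{t,m}\ketbra{t,m}{t,m}\otimes V_t(hm)/D .
\end{equation}

The shifts in \eqref{eq:V} can now be removed. A given pair on a given track is used for at most one $t$. Each qudit is the control of at most one pair and the target of at most one pair. Moreover, a gate commutes with position shifts of its target and with momentum shifts of its control. Hence conjugation by a single Weyl operator removes all shifts at once. Neither this change of basis nor the phases affect the estimates below, so we take
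\[
V_t(m)=\bigotimes_cL_{a_t+c}(m).
\]

Let $e_{j',j}$ denote the $N\times N$ matrix units over $\F_q$, and let $E_{t,h}=\sum_{j\equiv t}e_{j+h,j}$, where $1\le j\le N-h$. We identify an invertible matrix with the permutation that it induces on the position basis of a track. Then $L_{a_t}(m)=\mI+mE_{t,1}$. If $h\equiv h'\not\equiv0\pmod 3$, the only nonzero product of two factors from $\{E_{t+h,h'},E_{t,h}\}$ is $E_{t+h,h'}E_{t,h}=E_{t,h+h'}$. This gives the group commutator
\begin{equation}\label{eq:steinberg}
[\,\mI+mE_{t+h,h'},\ \mI+m'E_{t,h}\,]=\mI+mm'E_{t,h+h'},
\end{equation}
which commutes with both families on the left.

Let $\cV$ be the finite group generated by all $V_t(m)$. On operators with the Hilbert--Schmidt inner product, define the orthogonal projections
\[
\cP_t(A)=\E_mV_t(m)AV_t(m)^\dagger,\qquad\cP(A)=\E_{V\in\cV}VAV^\dagger .
\]

\begin{lem}\label{lem:angle}
We have $\E_t\cP_t\le\mI-\frac16(\mI-\cP)$.
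\end{lem}
\begin{proof}
Fix $t\ne t'$. Applying \eqref{eq:steinberg} on each track gives $[V_t(m),V_{t'}(m')]=W(mm')$, where $W$ is a representation of $(\F_q,+)$ that commutes with both families. Decompose the operator space according to the characters of conjugation by $W$. For the trivial character, $\cP_t$ and $\cP_{t'}$ commute. For any other character, conjugation by $V_{t'}(m')$ with $m'\ne0$ sends the range of $\cP_t$ into its kernel. On these components, $\cP_t\cP_{t'}\cP_t=\cP_t/q$.

Let $\cL_t=\mI-\cP_t$. By Jordan's lemma for two projections, the eigenvalues of $\cL_t+\cL_{t'}$ lie in $\{0,1,2,1\pm q^{-1/2}\}$. Since $q\ge16$, we have
\[
(\cL_t+\cL_{t'})^2\ge\tfrac34(\cL_t+\cL_{t'}).
\]
Let $\cL=\cL_0+\cL_1+\cL_2$. Summing over the three pairs gives $\cL^2+\cL\ge\frac32\cL$. The kernel of $\cL$ is the range of $\cP$, so $\cL\ge\frac12(\mI-\cP)$. Finally, $\E_t\cP_t=\mI-\cL/3$.
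\end{proof}

\begin{lem}\label{lem:rank}
Let $A_y\ge0$ have rank at most $2^\ell$ and satisfy $\sum_yA_y^2=\mI$. Then $\sum_y\norm{\cP(A_y)}_2^2\le D/4$.
\end{lem}
\begin{proof}
We first find a Heisenberg subgroup of $\cV$. For $h\not\equiv0\pmod3$, the matrix $\mI+mE_{t,h}$ is an iterated commutator of $h$ generators on track $0$. This follows by induction from \eqref{eq:steinberg}, splitting $h$ as $1+(h-1)$ when $h\equiv2$ and as $2+(h-2)$ when $h\equiv1$ and $h\ge4$.

No nonzero translation preserves $\{a_0,a_1,a_2\}$, since $a_1+a_2-a_0$ is not a unit vector. Thus at most two of the three families act nontrivially on any other track, and they generate a nilpotent group of class at most two there. For $h\ge4$, the commutators above are therefore trivial on all other tracks. Hence $\cV$ contains the following operators, which act on track $0$ alone:
\[
\mathsf X_f=\mI+\sum_{i=1}^\ell f_iE_{1,3i+1},\qquad
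\mathsf Y_g=\mI+\sum_{i=1}^\ell g_iE_{2,3i+1},\qquad
\mathsf Z_h(m)=\mI+mE_{1,3h+2},
\]
for $f,g\in\F_q^\ell$ and $h\ge2$. The $\mathsf X_f$ commute with each other, the $\mathsf Z_h(m)$ commute with all of these operators, and
\[
[\mathsf Y_g,\mathsf X_f]=\prod_{i,i'}\mathsf Z_{i+i'}(f_ig_{i'}).
\]
Since $N=3\ell+6$, we have $\mathsf Z_h(m)=\mI$ for $h>\ell+1$ and $\mathsf Z_{\ell+1}(m)=\CX_{1\to N}(m)$. Define the projector $\Pi=\mI-\E_m\mathsf Z_{\ell+1}(m)$. Then $\tau(\mI-\Pi)$ is the probability that a product of two independent uniform field elements vanishes, so it is at most $2/q$.

Let $\bar A_y=\cP(A_y)$, which commutes with $\cV$ and with $\Pi$. Every eigenspace of $\bar A_y$ within the range of $\Pi$ is invariant under the operators above. It therefore contains a joint eigenvector $\xi$ of the $\mathsf X_f$ and $\mathsf Z_h(m)$. Write $\mathsf Z_h(m)\xi=\psi(\kappa_hm)\xi$. Then $\kappa_{\ell+1}\ne0$ and $\kappa_h=0$ for $h>\ell+1$, so the $\ell\times\ell$ matrix $(\kappa_{i+i'})$ is nonsingular. The vectors $\mathsf Y_g\xi$ thus belong to distinct characters of $\{\mathsf X_f\}$, and the eigenspace has dimension at least $q^\ell$.

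It follows that $\norm*{\Pi\bar A_y}_\infty\le q^{-\ell}\Tr A_y$. Using the rank bound, we get
\[
\Tr(\Pi\bar A_y^2)\le q^{-\ell}(\Tr A_y)^2\le(2/q)^\ell\Tr A_y^2 .
\]
Operator convexity of the square gives $\sum_y\bar A_y^2\le\cP(\sum_yA_y^2)=\mI$, so $\sum_y\Tr((\mI-\Pi)\bar A_y^2)\le2D/q$. The two parts sum to at most $4D/q\le D/4$.
\end{proof}

\begin{theorem}[One-way decoding]\label{thm:oneway}
Let $\cG$ be a finite non-abelian group. There are constants $k,n_0,\kappa>0$ with the following property. For all integers $Q\ge0$ and $n\ge n_0(Q+1)$, there is a code in $\cT(\cG,k)$ of size at most $n$, with a nontrivial root alphabet, whose root is determined with certainty by a joint measurement, but for which every one-way $Q$-qubit decoder has
\[
\Adv\le\exp\Big(-\frac{\kappa n}{Q+1}\Big).
\]
\end{theorem}
\begin{proof}
Take $\ell=Q+1$ and fix the labels. In each block, the message leaving section $N$ is formed without access to the head state $\ket{t,m}$. It is described by Kraus operators $K_y$ with output dimension at most $2^Q$. We may include the index $y$ in the classical message. By \eqref{eq:fourier} and \eqref{eq:late}, each block then contributes a factor of at most
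\[
\beta=\frac1D\,\E_{t,m}\sum_y\norm*{K_yV_t(m)K_y^\dagger}_1 .
\]
Let $A_y=(K_y^\dagger K_y)^{1/2}$. For a unitary $V$, H\"older's inequality with exponents $4,2,4$ gives
\[
\norm*{K_yVK_y^\dagger}_1=\norm*{A_y^{1/2}(A_y^{1/2}VA_y^{1/2})A_y^{1/2}}_1\le(\Tr A_y^2)^{1/2}\big(\Tr(A_yVA_yV^\dagger)\big)^{1/2}.
\]
The Cauchy--Schwarz inequality and Lemmas~\ref{lem:angle} and~\ref{lem:rank} now give
\[
\beta^2\le\frac1D\sum_y\Tr\big(A_y\,\E_t\cP_t(A_y)\big)\le1-\frac16\Big(1-\frac14\Big)=\frac78 .
\]
Thus $\Adv\le(7/8)^{r/2}$ for $\cC_r$. Apply Lemma~\ref{lem:purify} and choose $r=\Omega(n/(Q+1))$ as in Theorem~\ref{thm:interactive}.
\end{proof}

\subsection{A Matching Decoder}

\begin{theorem}\label{thm:upper}
Fix $d\ge2$. Every tree code of size $n$ whose alphabet sizes and channel output dimensions are at most $d$ has a one-way $Q$-qubit decoder with
\[
\Adv\ge\exp\Big(-\kappa_d\Big(1+\frac{n}{Q+1}\Big)\Big)\Adv^*,
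\]
where $\kappa_d$ depends only on $d$. The channels need not be pure or covariant.
\end{theorem}
\begin{proof}
Let $m=\max(1,\lfloor Q/\lceil\log d\rceil\rfloor)$. While more than $m$ nodes remain, descend from the root through larger subtrees and remove the first subtree with at most $m$ nodes. It has at least $m/2$ nodes. This divides the tree into $r\le1+2n/m$ connected pieces. Each piece can collect its channel outputs at its top node using at most $Q$ qubits per edge.

Given the variables on the root and on the cut edges, the pieces are independent, and the state of each piece depends only on its boundary variables. Let $\mathcal S_i$ be the real span of the possible states of piece $i$. Then $\prod_i\dim\mathcal S_i\le d^{2r}$, and the output state $\rho_h$ for root value $h$ lies in $\bigotimes_i\mathcal S_i$. Choose $h,h'$ to maximize $\delta=\norm{\rho_h-\rho_{h'}}_1$. We have $\Adv^*\le\delta$, and we may assume $\delta>0$.

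Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to each $\mathcal S_i$ with the trace norm. By the Hahn--Banach theorem, the functionals are represented by Hermitian contractions. In the product basis, some coordinate of $\rho_h-\rho_{h'}$ has absolute value at least $d^{-2r}\delta$. After a change of sign if needed, there are Hermitian contractions $O_i$ with
\[
\Tr\Big((\rho_h-\rho_{h'})\bigotimes_iO_i\Big)\ge d^{-2r}\delta .
\]
Piece $i$ measures $\{(\mI\pm O_i)/2\}$ and sends the sign to the root. The root outputs $h$ if the product of the signs is positive and $h'$ otherwise. The advantage is at least $d^{-2r-1}\delta/2$.
\end{proof}

Thus, for $n\ge n_0(Q+1)$, the exponent in Theorem~\ref{thm:oneway} is optimal up to a constant factor.

\section{Applications to the Abelian Framework}\label{sec:consequences}

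The preceding theorems give a converse to the bounded-message decoder of \cite{MP}.

\begin{cor}
For a finite group $\cG$, the following are equivalent.
\begin{enumerate}
\item The group $\cG$ is abelian.
\item For every $k$, there is a $Q$ such that every code in $\cT(\cG,k)$ has an optimal one-way $Q$-qubit decoder.
\item For every $k$, there are $\epsilon>0$ and $Q(n)=o(n^{1/4})$ such that every code in $\cT(\cG,k)$ of size at most $n$ has a $Q(n)$-qubit decoder with $\Adv\ge\epsilon\Adv^*$.
\end{enumerate}
\end{cor}
\begin{proof}
The first statement implies the second by \cite{MP}, and the second implies the third. Theorem~\ref{thm:interactive} shows that the third fails if $\cG$ is non-abelian.
\end{proof}

Sending all channel outputs to the root gives an optimal one-way decoder with $O(n)$ qubits per edge. Together with Theorems~\ref{thm:interactive} and~\ref{thm:oneway}, this proves the non-abelian entries of Table~\ref{tab:summary}.

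The other two hypotheses of the closure theorem, purity and covariance, are also needed.

\begin{cor}
The conclusions of Theorems~\ref{thm:interactive} and~\ref{thm:oneway} also hold for each of the following classes:
\begin{enumerate}
\item tree codes over $\F_p$-vector spaces of bounded dimension with mixed covariant channels of bounded output dimension, for any fixed prime $p$;
\item tree codes over abelian groups of bounded order with PSCs that need not be covariant.
\end{enumerate}
\end{cor}
\begin{proof}
The codes $\cC_r$ belong to the first class. Each of their channels has a pure output once its private randomness is fixed, and this randomness is uniform on a set of bounded size. Index that set by a cyclic group, adjoin it to the channel input, and marginalize it. This gives a code in the second class.
\end{proof}

Some questions remain open. We do not know whether the exponent $1/4$ is optimal for interactive decoding with constant advantage. The head channel in Theorem~\ref{thm:interactive} has bounded dimension but depends on $Q$, whereas Theorem~\ref{thm:oneway} uses a fixed finite list of channels. Finally, our codes use product alphabets and marginalization factors, as the trellis decoder of \cite{MP} does. They do not settle the case in which every alphabet is $\cG$ itself and only check and equality factors occur.

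\end{document}
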